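\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Deep Networks with Trainable Activations and Weight Decay Have Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of deep networks whose activations are learned under a second-order bounded-variation penalty. For $M$ data points, this problem is known to have a linear-spline solution with at most $M$ knots per neuron. We give a representer theorem whose bounds do not depend on the widths of the network. Under weight decay, every global minimizer has at most $2M$ active neurons in each hidden layer, and every local minimizer has at most $4M$. The constant $2$ is optimal under our hypotheses. Moreover, some minimizer has at most $M-1$ knots per neuron and at most $M(M+1)/2$ knots in each entire hidden layer. The first of these knot counts is optimal, and the second is asymptotically optimal.
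\end{abstract}

\section{Introduction}

Supervised learning fits a mapping to a finite list of examples $(x_m,y_m)$, $m=1,\ldots,M$. When the search space is infinite-dimensional, a representer theorem tells how many parameters an optimal model needs. For kernel methods, one kernel per example is enough \cite{SHS}.

For deep networks, the search space becomes infinite-dimensional as soon as the activations are trained. Unser showed that a penalty on their second-order total variation leads to linear splines with at most $M-2$ knots per neuron, provided that a minimizer exists \cite{Unser}. Aziznejad, Gupta, Campos, and Unser replaced this seminorm by a norm, which controls the Lipschitz constant of the network. Their main theorem states that a minimizer exists and can be taken with at most $M$ knots per neuron \cite[Theorem 3]{AGCU}. Later work has provided efficient implementations \cite{Bohra}, the sparsest solution of the univariate problem \cite{Debarre}, and versions with slope constraints, again with $M-2$ knots per neuron \cite{Ducotterd,UGD}. These counts treat one neuron at a time. They allow about $MN$ knots in a layer of width $N$, and they do not limit the number of neurons in use.

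Width bounds are available when the activation is fixed. For homogeneous activations and weight decay, Jacot \emph{et al.} showed that $M(M+1)$ neurons per layer suffice and that $M^2/4$ can be necessary \cite{Jacot}. Shenouda \emph{et al.} lowered the upper bound to $M^2$ \cite{Shenouda}. Other function-space norms are treated in \cite{PN,Heeringa,NN}; the kernel chains of \cite{Heeringa} have $M$ neurons per layer, for a norm that is not weight decay. Concave penalties are also known to limit the width of shallow scalar-valued networks \cite{PP}. None of these results covers trainable activations.

In this paper, we keep the variational problem of \cite{AGCU} and strengthen its representer theorem in three ways.
\begin{itemize}
\item Under weight decay, \emph{every} solution has at most $2M$ active neurons per hidden layer, whatever the loss, the depth, the widths, and the input and output dimensions (Theorem \ref{T:width}).
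\item Some solution has at most $M-1$ knots per neuron and, under weight decay, at most $M(M+1)/2$ knots per hidden layer (Theorem \ref{T:rep}).
\item The bound $M-1$ is attained, and the other two are attained up to a factor $1-o(1)$ (Theorem \ref{T:sharp}).
\end{itemize}

Section \ref{S:pre} fixes the notation, and Section \ref{S:one} concerns a single activation. The upper bounds are in Section \ref{S:learn} and the matching examples in Section \ref{S:ex}. The proofs are in the appendix.

\section{Preliminaries}\label{S:pre}

We write $\BV(\R)$ for the functions $\sigma$ whose distributional second derivative is a finite measure, and $\TV(\sigma)$ for the total variation of that measure. The norm of an activation is always
\[
\|\sigma\|=\TV(\sigma)+|\sigma(0)|+|\sigma(1)|.
\]
Such a function is $\|\sigma\|$-Lipschitz and has a right derivative $\sigma'$ everywhere \cite[Propositions 1 and 2]{AGCU}. The total variation of $\sigma'$ is $\TV(\sigma)$. For $t_1<t_2<\cdots$, the mean slope of $\sigma$ on $[t_i,t_{i+1}]$ is $p_i=\int_0^1\sigma'(t_i+u(t_{i+1}-t_i))\,\mathrm du$. Hence,
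\begin{equation}\label{E:slopes}
\sum_i|p_{i+1}-p_i|\le\TV(\sigma).
\end{equation}

A linear spline with $K$ knots is a function
\[
\sigma(x)=b_1x+b_2+\sum_{k=1}^Ka_k(x-\tau_k)_+
\]
with distinct $\tau_k$ and nonzero $a_k$. Functions that are not of this form are said to have infinitely many knots. The function $h_\tau(x)=(x-\tau)_+-(1-x)(-\tau)_+-x(1-\tau)_+$ vanishes at $0$ and $1$, so that
\begin{equation}\label{E:atoms}
\sigma(x)=\sigma(0)(1-x)+\sigma(1)x+\sum_{k=1}^Ka_kh_{\tau_k}(x).
\end{equation}
Thus $\|\sigma\|$ is the $\ell_1$ norm of the coefficients in \eqref{E:atoms}.

A network with layer descriptor $(N_0,\ldots,N_L)$ is a map
\[
f=\boldsymbol\sigma_L\circ W_L\circ\cdots\circ\boldsymbol\sigma_1\circ W_1,
\]
where $W_l\in\R^{N_l\times N_{l-1}}$ and $\boldsymbol\sigma_l$ applies $\sigma_{n,l}\in\BV(\R)$ to the $n$th coordinate. We set $\|\boldsymbol\sigma_l\|=\sum_n\|\sigma_{n,l}\|$. By \cite[Proposition 3]{AGCU}, the Euclidean Lipschitz constant of $f$ is at most
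\begin{equation}\label{E:lip}
\prod_{l=1}^L\|W_l\|_F\,\|\boldsymbol\sigma_l\|.
\end{equation}

The layers $l<L$ are called hidden. The neuron $(n,l)$ is \emph{active} if $\sigma_{n,l}\ne0$, and $K_{n,l}$ is the number of knots of $\sigma_{n,l}$. The $m$th column of $Z_l\in\R^{N_l\times M}$ is the output of layer $l$ at the input $x_m$. Lastly, $e_n$ is a canonical basis vector and $\one$ is a vector of ones.

\section{Knots of Bounded-Variation Activations}\label{S:one}

The norm of an activation involves the two points $0$ and $1$. In \cite{AGCU}, each of them costs one knot beyond the $M-2$ of \cite{Unser}. Proposition \ref{P:one} shows that together they cost only one. It is proved in Appendix \ref{A:one}.

\begin{proposition}\label{P:one}
Let $\sigma\in\BV(\R)$ and let $S\subset\R$ have at most $M$ points, where $M\ge1$. There is a linear spline with at most $M-1$ knots that agrees with $\sigma$ on $S$ and has norm at most $\|\sigma\|$.
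\end{proposition}

Our examples rely on two further properties, proved in Appendix \ref{A:tools}. The first is a case of the classical variation-diminishing property of splines \cite{Karlin}. For a vector $p$, let $\nu(p)$ be the largest length of a subsequence of the differences $p_{i+1}-p_i$ whose terms are nonzero and alternate in sign. The function $\nu$ is lower semicontinuous.

\begin{proposition}\label{P:alt}
If $p_i=\sigma(i\alpha)-\sigma((i-1)\alpha)$ for $i=1,\ldots,q$ and some $\alpha\in\R$, then $\sigma$ has at least $\nu(p)$ knots.
\end{proposition}

The second says that an activation that nearly attains its Lipschitz bound across an interval has a nearly constant derivative around the midpoint.

\begin{proposition}\label{P:rigid}
Let $0<\zeta\le1/8$. Suppose that $\|\sigma\|\le1+\zeta$, that $|s_\pm-s|\le1+\zeta$, and that $|\sigma(s_+)-\sigma(s_-)|\ge2-\zeta$. Let $\eta$ be the sign of the mean slope of $\sigma$ between $s_-$ and $s_+$. Then $|\sigma'-\eta|\le47\zeta$ on $[s-\frac14,s+\frac14]$.
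\end{proposition}

\section{Learning Activations and Widths}\label{S:learn}

The training problem of \cite{AGCU} is the minimization, over all weights and activations, of
\begin{equation}\label{E:cost}
\mathcal J(f)=\sum_{m=1}^M\mathrm E\big(y_m,f(x_m)\big)+\sum_{l=1}^L\mu_l\mathrm R_l(W_l)+\sum_{l=1}^L\lambda_l\|\boldsymbol\sigma_l\|,
\end{equation}
where $\mu_l,\lambda_l>0$. \emph{Weight decay} is the choice $\mathrm R_l=\|\cdot\|_F^2$. A \emph{solution} is a global minimizer. Local minimizers refer to the norm topology of the weights and activations. All minimizers are understood to have finite cost.

Theorem \ref{T:width}, proved in Appendix \ref{A:width}, is our main result. It makes no assumption on the loss or on the regularizers of the other layers.

\begin{theorem}\label{T:width}
Let $l<L$ and $\mathrm R_{l+1}=\|\cdot\|_F^2$. At every global minimizer of \eqref{E:cost}, the number of active neurons in layer $l$ is at most
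\[
2\rank Z_l\le2M.
\]
At every local minimizer, it is at most $4\rank Z_l\le4M$.
\end{theorem}

A hidden layer is vector-valued, so that a count of constraints in the manner of \cite{Jacot,Shenouda} gives only a bound of order $M^2$. We instead remove one neuron and spread its outgoing weights over the others. This lowers the cost unless the corresponding row of $Z_l$ has a leverage score of at least $1/2$, and the leverage scores add up to $\rank Z_l$. Removal with least-squares compensation is familiar from pruning \cite{HS} and from subset selection \cite{AB}. We combine it with a neuronwise form of the balance identity of \cite[Theorem 4]{AGCU}.

We now count knots. We call a regularizer $\mathrm R$ \emph{monotone} if $\mathrm R(WC)\le\mathrm R(W)$ for every square matrix $C$ of spectral norm at most $1$. Examples are weight decay, the Schatten norms, and the largest Euclidean norm of a row. Theorem \ref{T:rep} is proved in Appendix \ref{A:rep}.

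\begin{theorem}\label{T:rep}
Suppose that each $\mathrm E(y_m,\cdot)$ is lower semicontinuous and bounded below, that each $\mathrm R_l$ is continuous and coercive, and that $\mathcal J\not\equiv+\infty$. Then \eqref{E:cost} has a solution. For every solution, there is one with linear-spline activations, the same outputs on the data, and no larger Lipschitz bound \eqref{E:lip}, for which all of the following hold.
\begin{enumerate}
\item Every neuron satisfies $K_{n,l}\le M-1$.
\item Every hidden layer satisfies $\sum_nK_{n,l}\le MN_{l+1}$.
\item If $\mathrm R_{l+1}$ is monotone, then $\sum_nK_{n,l}\le M(M+1)/2$.
\item If $\mathrm R_{l+1}$ is weight decay, then layer $l$ has at most $2M$ active neurons.
\end{enumerate}
\end{theorem}

A proper, lower-semicontinuous, and coercive loss is bounded below. Items 1 and 2 therefore sharpen \cite[Theorem 3]{AGCU} under its own hypotheses. Item 2 is a standard Carath\'eodory count. For Item 3, we borrow from \cite{Jacot} the idea of describing a layer by its Gram matrix.

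\begin{remark}
With weight decay in all layers, inactive neurons can be deleted or appended without raising the cost. Under the hypotheses of Theorem \ref{T:rep}, and for fixed $L$, $N_0$, and $N_L$, the optimal cost is thus the same for all hidden widths $N_l\ge2M$. In particular, the infimum of \eqref{E:cost} over all widths is attained, by a network with at most $2M(L-1)$ hidden neurons that carry at most $(L-1)M(M+1)/2$ knots.
\end{remark}

\section{Extremal Examples}\label{S:ex}

Theorem \ref{T:sharp} shows that the bounds on solutions are tight. In each example, all activations are trained, including those of the output layer. The three items are proved in Appendices \ref{A:s1}, \ref{A:s2}, and \ref{A:s3}.

\begin{theorem}\label{T:sharp}
Let $\mathrm E(y,\hat y)=\|y-\hat y\|_2^2$. In each of the following cases, there are $M$ data points and positive parameters $\mu_l,\lambda_l$ such that every solution of \eqref{E:cost} has the stated property.
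\begin{enumerate}
\item Let $M\ge1$. With layer descriptor $(1,1)$ and weight decay, the activation has at least $M-1$ knots.
\item Let $c<2$ and let $M$ be large enough. With layer descriptor $(2M-3,2M-3,M-2)$, $\mathrm R_1(W)=\|W-I\|_F^2$, and $\mathrm R_2=\|\cdot\|_F^2$, the hidden layer has at least $cM$ active neurons.
\item Let $1\le r\le M-4$ and $N_1>r$. With layer descriptor $(2,N_1,r)$ and weight decay in both layers, the hidden layer has at least $r+1$ active neurons and at least $\sum_{j=1}^r(M-3-j)$ knots.
\end{enumerate}
\end{theorem}

For $r=M-4$, Item 3 gives $(M-4)(M-3)/2$ knots, against the upper bound $M(M+1)/2$. For fixed $r$, it gives $Mr-O(1)$ knots, against the upper bound $Mr$.

Item 2 shows that the constant $2$ in Theorem \ref{T:width} cannot be lowered. It uses a first-layer penalty that is centered at the identity. If all layers have plain weight decay, then our results only place the worst-case width between $M-3$ and $2M$. We do not claim that the constant $4$ for local minimizers is optimal.

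\section{Conclusion}

We have shown that the bounded-variation penalty, together with weight decay, limits the width of a network as well as the complexity of its activations. Each optimal hidden layer uses at most $2M$ neurons and can be realized with at most $M(M+1)/2$ knots. Our quadratic lower bound uses many outputs. We leave open whether the early layers of a deep scalar-valued network can also require quadratically many knots.

\appendix

\subsection{Proof of Proposition \ref{P:one}}\label{A:one}
\begin{proof}
Let $t_1<\cdots<t_P$ enumerate $S\cup\{0,1\}$. Interpolate $\sigma$ linearly between these points and extend the two outer pieces. By \eqref{E:slopes}, the norm does not increase. The interpolant has at most $P-2$ knots, which settles the case $P\le M+1$.

Otherwise, $P=M+2\ge3$ and $0,1\notin S$. Choose the values of the interpolant at $0$ and $1$ so as to minimize its norm, which is a continuous and coercive function of these two values. Let $p_i$ be the resulting slope on $[t_i,t_{i+1}]$ and let $a_i=p_i-p_{i-1}$ for $1<i<P$.

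If some $a_i$ vanishes, we are done. If $a_ia_{i+1}>0$, we merge the two knots, as in \cite{Debarre}, into one knot of coefficient $a_i+a_{i+1}$ at $(a_it_i+a_{i+1}t_{i+1})/(a_i+a_{i+1})$. This changes the function only on $(t_i,t_{i+1})$ and preserves the norm, so that we are done again.

It remains to exclude that the $a_i$ alternate in sign. Suppose that they do, and put $\eta_i=\sign a_i$ and $\eta_1=\eta_P=0$. Under small changes of the nodal values,
\[
\TV=\sum_{i=1}^{P-1}(\eta_i-\eta_{i+1})p_i.
\]
The factors $\eta_i-\eta_{i+1}$ alternate in sign and have modulus at least $1$. The derivative of $\TV$ with respect to the value at a node is therefore, in modulus, at least the sum of the reciprocal lengths of the adjacent intervals.

This sum exceeds $1$ at the node $0$ if $S$ meets $(0,1)$. If not, then $0$ and $1$ are neighbors, and the sum exceeds $1$ at whichever of them has a second neighbor. Since $|\sigma(0)|+|\sigma(1)|$ changes at a rate of at most $1$, we can lower the norm, which is a contradiction.
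\end{proof}

\subsection{Proofs of Propositions \ref{P:alt} and \ref{P:rigid}}\label{A:tools}
\begin{proof}[Proof of Proposition \ref{P:alt}]
We may assume that $\sigma$ is a linear spline and that $\alpha\ne0$. The difference $p_{i+1}-p_i$ is a positive combination of the coefficients $a_k$ of the knots that lie strictly between $(i-1)\alpha$ and $(i+1)\alpha$. To each term of an alternating subsequence, assign such a knot whose coefficient has the sign of that term. Terms of opposite signs receive distinct knots. So do terms of equal sign, because their indices differ by at least $2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:rigid}]
We first show that
\begin{equation}\label{E:three}
\sigma'(t_1)-\sigma'(t)+\sigma'(t_2)\le\|\sigma\|,\qquad t_1\le t\le t_2.
\end{equation}
Choose $t^*\in[0,1]$ with $\sigma'(t^*)\le\sigma(1)-\sigma(0)$. If $t^*\le t$, then the variations of $\sigma'$ on the two sides of $t$ give
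\[
\TV(\sigma)\ge\big(\sigma'(t_1)-\sigma'(t^*)\big)+\big(\sigma'(t_2)-\sigma'(t)\big).
\]
If $t^*>t$, then the same inequality follows by pairing $t_1$ with $t$ and $t_2$ with $t^*$. This proves \eqref{E:three}.

By relabeling and changing the sign of $\sigma$, we may assume that $s_-<s_+$ and $\eta=1$. The Lipschitz bound gives $s_+-s_-\ge2-3\zeta$, so that $[s_-,s_+]\supset[s-\frac12,s+\frac12]$. The nonnegative function $1+\zeta-\sigma'$ has an integral of at most $2(1+\zeta)^2-(2-\zeta)\le6\zeta$ over $[s_-,s_+]$. Hence, there are $t_1\in[s-\frac12,s-\frac14]$ and $t_2\in[s+\frac14,s+\frac12]$ with $\sigma'(t_i)\ge1-23\zeta$. By \eqref{E:three}, $1-47\zeta\le\sigma'\le1+\zeta$ between them.
\end{proof}

\subsection{Proof of Theorem \ref{T:width}}\label{A:width}
\begin{proof}
Consider a local minimizer and write $V=W_{l+1}$, $Z=Z_l$, $\sigma_n=\sigma_{n,l}$, $\mu=\mu_{l+1}$, and $\lambda=\lambda_l$. Let $v_n$ be the $n$th column of $V$. Every modification below preserves $VZ$ and therefore changes only the part $\lambda\sum_n\|\sigma_n\|+\mu\|V\|_F^2$ of the cost.

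Replacing $(\sigma_n,v_n)$ by $(t\sigma_n,v_n/t)$ and differentiating at $t=1$, we obtain
\begin{equation}\label{E:balance}
\lambda\|\sigma_n\|=2\mu\|v_n\|_2^2.
\end{equation}
In particular, $v_n\ne0$ exactly for the active neurons. Let $A$ be their number, and keep only their columns of $V$ and their rows of $Z$. This does not change $\rank Z$.

Let $Q$ be the orthogonal projector of $\R^A$ onto $\ker Z^T$. Then $QZ=0$ and
\begin{equation}\label{E:trace}
\sum_{n=1}^A(1-Q_{nn})=\rank Z.
\end{equation}
Replacing $V$ by $V(I-tQ)$ lowers $\|V\|_F^2$ by $(2t-t^2)\|VQ\|_F^2$. Thus $VQ=0$.

Fix $n$ with $\theta=Q_{nn}=\|Qe_n\|_2^2>0$. For $g\in\R$, define
\[
V_g=V-\frac g\theta\,v_ne_n^TQ.
\]
From $QZ=0$ and $VQ=0$, we get
\[
V_gZ=VZ,\qquad V_ge_n=(1-g)v_n,\qquad\|V_g\|_F^2=\|V\|_F^2+\frac{g^2}\theta\|v_n\|_2^2.
\]

\textbf{Global Minimizers.} The $n$th column of $V_1$ is zero. We may therefore replace $V$ by $V_1$ and $\sigma_n$ by $0$. By \eqref{E:balance}, the cost changes by $\mu\|v_n\|_2^2(1/\theta-2)$. Hence $\theta\le1/2$. Every term of \eqref{E:trace} is thus at least $1/2$, and $A\le2\rank Z$.

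\textbf{Local Minimizers.} For small $t$, take $g=2\theta t$, multiply $\sigma_n$ by $1-t$, and divide the $n$th column of $V_g$ by $1-t$. The cost changes by $\mu\|v_n\|_2^2$ times
\[
4\theta t^2+(1-2\theta t)^2\big((1-t)^{-2}-1\big)-2t=(3-4\theta)t^2+O(t^3).
\]
Hence $\theta\le3/4$, and \eqref{E:trace} gives $A\le4\rank Z$.
\end{proof}

\subsection{Proof of Theorem \ref{T:rep}}\label{A:rep}
\begin{proof}
\textbf{Existence.} This part is due to \cite{AGCU}; we include a short argument. Along a minimizing sequence, the weights and the norms of the activations are bounded. By the Arzel\`a--Ascoli theorem, there is a subsequence along which the weights converge and the activations converge locally uniformly. The outputs on the data then converge. Moreover, $\TV(\sigma)$ is lower semicontinuous for this convergence, being the supremum of $\int\sigma\varphi''$ over smooth compactly supported $\varphi$ with $|\varphi|\le1$. The limit is therefore a solution.

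\textbf{Knots per Layer.} Fix a solution. Consider the linear-spline solutions that have the same outputs on the data and no larger values of any $\|W_l\|_F$ or $\|\boldsymbol\sigma_l\|$. This class is nonempty, by Proposition \ref{P:one} applied to the inputs of each neuron. Choose a member with the fewest nonzero coefficients in the expansions \eqref{E:atoms}.

Fix $l<L$ and list the nonzero coefficients of layer $l$ in $c\in\R^\kappa$. Then $\sum_nK_{n,l}\le\kappa$ and $\|\boldsymbol\sigma_l\|=\|c\|_1$. Changing $c$ to $c+d$ changes $Z=Z_l$ to $Z+\Delta(d)$, where $\Delta$ is linear.

For any $d\ne0$, we can change its sign so that $\sum_i\sign(c_i)d_i\le0$. Some $c_id_i$ is then negative, so that there is a first $t>0$ at which an entry of $c+td$ vanishes. At this $t$, we have $\|c+td\|_1\le\|c\|_1$. We call this the step along $d$.

If $\kappa>MN_{l+1}$, then some $d\ne0$ satisfies $W_{l+1}\Delta(d)=0$. The step along $d$ gives a member of the class with fewer nonzero coefficients. This contradiction proves Item 2.

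Suppose that $\mathrm R_{l+1}$ is monotone and $\kappa>M(M+1)/2$. Then, for some $d\ne0$, the symmetric matrix $Z^T\Delta(d)+\Delta(d)^TZ$ vanishes. After the step along $d$, the new output matrix $\tilde Z$ satisfies
\[
\tilde Z^T\tilde Z=Z^TZ+t^2\Delta(d)^T\Delta(d).
\]
Thus $\|Zu\|_2\le\|\tilde Zu\|_2$ for all $u$. The map $\tilde Zu\mapsto Zu$, extended by zero on the orthogonal complement of the range of $\tilde Z$, is a matrix $C$ of spectral norm at most $1$ with $C\tilde Z=Z$. Replacing $W_{l+1}$ by $W_{l+1}C$ restores the inputs of layer $l+1$ and increases neither $\mathrm R_{l+1}$ nor the Frobenius norm. This is again a contradiction, which proves Item 3.

\textbf{Knots per Neuron.} Finally, apply Proposition \ref{P:one} to each neuron that has at least $M$ knots. We stay in the class and only lower the knot counts, so that Items 1--3 hold together. Item 4 follows from Theorem \ref{T:width}.
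\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}, Item 1}\label{A:s1}
\begin{proof}
Take $x_m=m$, $y_m=(-1)^m$, $\lambda_1=1$, and $\mu_1=\mu$. Let $\chi$ be a linear spline that interpolates the data and vanishes at $0$. The weight $w=\mu^{-1/3}$ and the activation $\chi(\cdot/w)$ have cost $O(\mu^{1/3})$ as $\mu\to0$. Hence, for any solution $(w,\sigma)$, the vector $(\sigma(iw))_{i=0}^M$ is within $O(\mu^{1/6})$ of $(0,-1,1,-1,\ldots)$. The $M-1$ second differences of the latter are $3,-4,4,\ldots$. For small $\mu$, Proposition \ref{P:alt} gives $M-1$ knots.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}, Item 2}\label{A:s2}

We first describe a setting that is shared with Appendix \ref{A:s3}. The hidden neurons are indexed by $n=0,\ldots,N$, with incoming weights $w_n$, activations $\sigma_n$, and outgoing weights $v_n=(v_{jn})_{j=1}^r$. The output activations are $\psi_1,\ldots,\psi_r$, so that
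\[
f_j(x)=\psi_j(s_j(x)),\qquad s_j(x)=\sum_nv_{jn}\sigma_n(w_n^Tx).
\]
Up to the factor $\epsilon^3$, the cost is
\begin{equation}\label{E:eps}
\epsilon^{-3}\sum_{(x,y)}\|y-f(x)\|_2^2+\Omega(W_1)+2r\sum_n\|\sigma_n\|+\sum_n\|v_n\|_2^2+2\sum_j\|\psi_j\|,
\end{equation}
where $\Omega$ is a positive multiple of $\mathrm R_1$. Two data points will force the $\psi_j$ to be nearly affine where it matters, while the others have targets of size $\epsilon$.

All dimensions are fixed as $\epsilon\to0$. To prove a property of all solutions for small $\epsilon$, it suffices to prove it along a subsequence of any sequence of solutions with $\epsilon\to0$. We therefore pass to subsequences freely.

For Item 2, the limit problem is the one in Lemma \ref{L:random}. For $a\in\R^{2r}$ and $V\in\R^{r\times2r}$, put
\[
\Gamma(a,V)=\big(2\|a\|_1+\|V\|_F^2\big)/r.
\]

\begin{lemma}\label{L:random}
Let $1<c<2$. For all large $r$, there are a matrix $\Xi\in\{\pm r^{-1/2}\}^{2r\times r}$ and a pair $(a^\circ,V^\circ)$ with $V^\circ\diag(a^\circ)\Xi=I$ such that the following holds. If the columns of $V\diag(a)\Xi-I$ are all equal and $\Gamma(a,V)\le\Gamma(a^\circ,V^\circ)$, then $a$ has more than $cr$ nonzero entries.
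\end{lemma}

\begin{proof}
Choose the signs independently and uniformly, and let $\xi_n^T$ be the rows of $\Xi$.

\textbf{The Reference Pair.} In probability, the spectral distribution of $\Xi^T\Xi/2$ tends to the Marchenko--Pastur law of ratio $1/2$ \cite{MP}, and its smallest eigenvalue tends to $(1-2^{-1/2})^2>0$ \cite{BY}. The mean of $1/x$ under that law is $2$, so that $r^{-1}\tr(\Xi^T\Xi)^{-1}\to1$. With $a^\circ=2^{-1/3}\one$ and $V^\circ=2^{1/3}(\Xi^T\Xi)^{-1}\Xi^T$, we obtain
\begin{equation}\label{E:ref}
\Gamma(a^\circ,V^\circ)\to3\cdot2^{2/3}<5\quad\text{in probability}.
\end{equation}

\textbf{A Resolvent Estimate.} Fix $\delta\le1/4$ with $1/\delta\in\mathbb N$. Define
\[
g(b)=\frac1r\tr\Big(\delta I+\sum_nb_n^2\xi_n\xi_n^T\Big)^{-1},
\]
and let $\bar g(b)$ be its expectation for deterministic $b$. The function $g$ is nonincreasing in each $|b_n|$. By the Sherman--Morrison formula, setting one $b_n$ to zero raises $g$ by at most $1/(\delta r)$. If $G_n$ is the inverse matrix with the $n$th term omitted, then the same formula gives
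\[
1-\delta g(b)=\frac1r\sum_n\frac{b_n^2\xi_n^TG_n\xi_n}{1+b_n^2\xi_n^TG_n\xi_n}.
\]
By independence, $\mathbb E\,\xi_n^TG_n\xi_n=\mathbb E\tr G_n/r\le\bar g(b)+1/(\delta r)$. Jensen's inequality now yields
\begin{equation}\label{E:jensen}
1-\delta\omega\le\frac1r\sum_n\frac{\omega b_n^2}{1+\omega b_n^2}\qquad\text{whenever }\omega\ge\bar g(b)+\frac1{\delta r}.
\end{equation}

\textbf{Concentration.} Let $\mathcal B$ be the set of vectors with entries in $\delta\mathbb Z\cap[0,\delta^{-2}]$. It has $e^{O(r)}$ elements. We follow the argument of \cite{GZ}. Talagrand's inequality \cite{Talagrand} states that a convex $\Lambda$-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/(C\Lambda^2)}$, where $C$ is universal.

The even function $s\mapsto1/(s^2+\delta)$ has an integrable second derivative. It is therefore a difference of two even, convex, Lipschitz functions. For each of these, the sum of its values at the $r$ singular values of a matrix is a convex function of that matrix and is $O(\sqrt r)$-Lipschitz in the Frobenius norm. Apply this to $\diag(b)\Xi$ with $b\in\mathcal B$. It shows that $g(b)$ is a difference of two convex $O(1/r)$-Lipschitz functions of the signs, with constants that depend only on $\delta$. A deviation of $\delta$ thus has a probability that is exponentially small in $r^2$. By a union bound, with probability tending to $1$,
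\begin{equation}\label{E:conc}
\bar g(b)\le g(b)+\delta\qquad\text{for all }b\in\mathcal B.
\end{equation}

\textbf{Sparse Pairs.} Assume \eqref{E:conc}. Suppose that $V\diag(a)\Xi-I$ has equal columns, that $\Gamma(a,V)\le5$, and that $a$ has at most $cr$ nonzero entries. Let the columns of $H$ be an orthonormal basis of $\one^\perp\subset\R^r$. Then $H^TV$ is a left inverse of $\diag(a)\Xi H$. Hence,
\[
\|V\|_F^2\ge\tr\big(H^T\Xi^T\diag(a)^2\Xi H\big)^{-1}\ge rg(a)-1/\delta,
\]
where the second step is Cauchy interlacing.

At most $\frac52\delta^2r$ entries of $a$ exceed $\delta^{-2}$ in modulus. Set them to zero, and round the moduli of the others up to multiples of $\delta$. This gives $b\in\mathcal B$ with at most $cr$ nonzero entries and
\[
\|b\|_1\le\|a\|_1+2\delta r,\qquad g(b)\le g(a)+\tfrac52\delta.
\]
For $r\ge4/\delta^2$, it follows that \eqref{E:jensen} holds with $\omega=\|V\|_F^2/r+4\delta\le6$.

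Fix $\kappa\in(1,2/c)$ and define $\theta\in(0,\frac12)$ by $\frac12-\theta=\kappa/(1+\kappa^2)$. Then
\[
\frac{s^2}{1+s^2}\le\big(\tfrac12-\theta\big)s+\theta\kappa,\qquad s\ge0.
\]
Indeed, the left side is at most $s/2$ for $s\le\kappa$ and at most $(\frac12-\theta)s$ for $s\ge\kappa$. Applying this to the nonzero terms of \eqref{E:jensen}, we get
\[
\frac{\sqrt\omega\,\|b\|_1}r\ge\gamma_\delta:=\frac{1-\theta\kappa c-6\delta}{\frac12-\theta}.
\]
Since $\kappa c<2$, we have $\lim_{\delta\to0}\gamma_\delta>2$. For small $\delta$, the AM--GM inequality gives
\[
\Gamma(a,V)\ge\frac{2\|b\|_1}r+\omega-8\delta\ge3\gamma_\delta^{2/3}-8\delta.
\]
Choose $\delta$, depending only on $c$, so that the right side exceeds $3\cdot2^{2/3}$. By \eqref{E:ref}, the conclusion of the lemma then holds with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Item 2]
Let $r=M-2$ and $N=2r$. Take $\Xi$, $a^\circ$, and $V^\circ$ from Lemma \ref{L:random}, and write $\Gamma^\circ=\Gamma(a^\circ,V^\circ)$. For $m=1,\ldots,r$, let the input $x_m$ have coordinate $0$ equal to zero and coordinate $n\ge1$ equal to $(1+\sqrt r\,\Xi_{nm})/2\in\{0,1\}$. Its target is $\epsilon e_m$. The two remaining inputs are $x_\pm=x_1\pm e_0$, with targets $\epsilon e_1\pm\one$. Set $\Omega(W)=\epsilon^{-3}\|W-I\|_F^2$ and $\rho=(2\sqrt r\,\epsilon)^{1/3}$.

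Consider the network with $W_1=I$, $\sigma_0=\psi_j=\mathrm{id}$, $v_0=\one$, and
\[
\sigma_n(t)=\frac{\rho^2}ra_n^\circ\big(t-\tfrac12\big),\qquad v_n=\rho V^\circ e_n,\qquad n\ge1.
\]
It interpolates the data, and its cost \eqref{E:eps} is $5r+r\rho^2\Gamma^\circ$.

Solutions therefore have bounded weights and activation norms, and their residuals and $W_1-I$ are $O(\epsilon^{3/2})$. In what follows, we evaluate them with $W_1$ replaced by $I$; the residuals remain $O(\epsilon^{3/2})$. Only neuron $0$ then distinguishes $x_+$ from $x_-$, so that
\[
\|\psi_j\|\,|v_{j0}|\,\|\sigma_0\|\ge1-O(\epsilon^{3/2}).
\]
By AM--GM, $2\|\sigma_0\|+v_{j0}^2+2\|\psi_j\|\ge5-O(\epsilon^{3/2})$. Summing over $j$ and comparing with the cost above, we find that
\begin{equation}\label{E:small}
\sum_{n\ge1}\big(2r\|\sigma_n\|+\|v_n\|_2^2\big)\le r\rho^2\big(\Gamma^\circ+o(1)\big).
\end{equation}
The same comparison shows that AM--GM is tight in the limit. Hence $\|\sigma_0\|$, $|v_{j0}|$, and $\|\psi_j\|$ tend to $1$.

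Proposition \ref{P:rigid} now gives signs $\eta_j$ such that $\psi_j'=\eta_j+o(1)$ uniformly within distance $1/4$ of $s_j(x_1)$. By \eqref{E:small}, all the $s_j(x_m)$ eventually lie in this interval. Thus
\[
\eta_j\big(s_j(x_m)-s_j(x_1)\big)=\epsilon\big(I_{jm}-I_{j1}+o(1)\big).
\]
For $n\ge1$, define $a_n=r(\sigma_n(1)-\sigma_n(0))/\rho^2$ and $V_{jn}=\eta_jv_{jn}/\rho$. The last display says that $(V\diag(a)\Xi-I)(e_m-e_1)\to0$, while \eqref{E:small} gives $\Gamma(a,V)\le\Gamma^\circ+o(1)$.

By Lemma \ref{L:random}, in any limit of $(a,V)$, the vector $a$ has more than $cr$ nonzero entries. For small $\epsilon$, every solution therefore has more than $c(M-2)$ active hidden neurons. This suffices, since $c<2$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}, Item 3}\label{A:s3}

Let $q=M-3$ and $N=N_1-1\ge r$. For $p\in\R^q$, define
\[
\sN_-(p)=|p_1|+\sum_{i<q}|p_{i+1}-p_i|,\qquad\sN_+(p)=|p_q|+\sum_{i<q}|p_{i+1}-p_i|,
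\]
and $\sN=\min(\sN_-,\sN_+)$. Both $\sN_\pm$ are norms and satisfy $\sN_\pm\le2\sN$. Consequently,
\begin{equation}\label{E:quasi}
\sN\Big(p+\sum_np^{(n)}\Big)\le\sN(p)+2\sum_n\sN(p^{(n)}).
\end{equation}

A \emph{decomposition} of $T\in\R^{r\times q}$ is a family $G_1,\ldots,G_N$ of matrices of rank at most one such that $\sum_nG_n-T$ is a multiple of $\one\one^T$. Its \emph{price} is $\sum_n\pi(G_n)$, where
\[
\pi(vp^T)=\big(\|v\|_2\,\sN(p)\big)^{1/2}.
\]
The function $\pi$ is continuous and coercive, because $\pi(G)^4$ is the sum of $\sN^2$ over the rows of $G$. Cheapest decompositions therefore exist. We let $\nu(G)$ be the largest value of $\nu$ on a row of $G$; this is again lower semicontinuous.

\begin{lemma}\label{L:scales}
There is a matrix $T$ all of whose cheapest decompositions have exactly $r$ nonzero terms and satisfy $\sum_n\nu(G_n)\ge\sum_{j=1}^r(q-j)$.
\end{lemma}

\begin{proof}
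\textbf{Construction.} For $0\le j\le q-1$, let $\mathcal P_j$ consist of the $p\in\R^q$ such that $\sum_{i<q}(p_{i+1}-p_i)\varphi(i)=0$ for all polynomials $\varphi$ of degree less than $q-1-j$. These spaces are nested, $\dim\mathcal P_j=j+1$, and $\mathcal P_0=\R\one$. For nonconstant $p$, some polynomial of degree $\nu(p)-1$ matches the signs of all nonzero differences of $p$. Hence,
\begin{equation}\label{E:osc}
\nu(p)\ge q-j\qquad\text{for every nonconstant }p\in\mathcal P_j.
\end{equation}

Choose $\phi_j\in\mathcal P_j\setminus\mathcal P_{j-1}$ and an orthonormal basis $u_1,\ldots,u_r$ of $\R^r$ with $u_r=\one/\sqrt r$. Put
\[
U_j=\operatorname{span}(u_1,\ldots,u_j),\qquad T_j=\sum_{i\le j}d_iu_i\phi_i^T.
\]
We choose $d_1,d_2,\ldots>0$ inductively so that every cheapest decomposition of $T_j$ has exactly $j$ nonzero terms and satisfies $\sum_n\nu(G_n)\ge\sum_{i\le j}(q-i)$. This is trivial for $j=0$, and the case $j=r$ is the lemma.

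Write a cheapest decomposition of $T_j$ as $G_n=v_n(p^{(n)})^T$. Its nonzero terms have $v_n\in U_j$. This is clear for $j=r$, and for $j<r$ a projection onto $U_j$ would otherwise give a cheaper decomposition. The row space of $\sum_nG_n$ is therefore spanned by $\phi_1,\ldots,\phi_j$, except that a constant vector may be added to $\phi_r$ when $j=r$. It is a $j$-dimensional subspace of $\mathcal P_j$ that contains no nonzero constant vector.

There are thus at least $j$ nonzero terms. If there are exactly $j$, then their $v_n$ form a basis of $U_j$ and their $p^{(n)}$ lie in this row space. In that case, \eqref{E:osc} gives $\nu(G_n)\ge q-j$ for each of them.

\textbf{Induction Step.} Assume the claim for $j-1$, and take any sequence of cheapest decompositions of $T_j$ with $d_j\to0$. Since $N\ge j$, their prices exceed the least price for $T_{j-1}$ by at most $O(\sqrt{d_j})$. A subsequence therefore converges to a cheapest decomposition of $T_{j-1}$.

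Reorder the terms so that $G_1,\ldots,G_{j-1}$ have nonzero limits and $G_j$ has the largest price among the others. Take all $v_n$ to be unit vectors of $U_j$. Along a subsequence, $v_1,\ldots,v_{j-1}$ converge to a basis of $U_{j-1}$. Put
\[
a=\pi(G_j),\qquad b=\sum_{n>j}\pi(G_n),\qquad h=\sum_{n>j}\pi(G_n)^2.
\]
Then $0<a\to0$, $b\le Na$, and $h\le\min(ab,b^2)$. We show that $b=0$ eventually.

Let $u\in U_j$ be a unit vector orthogonal to $v_1,\ldots,v_{j-1}$, and let $\theta=|u^Tv_j|$. Expand each $v_n$, $n\ge j$, in the basis $v_1,\ldots,v_{j-1},u$. The coefficients are bounded, and those of $u$ have modulus at most $1$. Collecting terms gives a decomposition with $j$ terms. By \eqref{E:quasi}, the price of the first $j-1$ terms rises by at most $O(a^2)$, and the price of the last is at most $(\theta a^2+2h)^{1/2}$. Optimality yields
\[
a+b\le(\theta a^2+ab+b^2)^{1/2}+O(a^2).
\]
After squaring and dividing by $a$, we get $(1-\theta)a+b=O(a^2)$. Thus $\theta\to1$ and $b=O(a^2)$.

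Since $\theta\to1$, the $v_n$ with $n>j$ also have bounded coefficients in the basis $v_1,\ldots,v_j$. Collecting terms in this basis saves $b$. By \eqref{E:quasi}, it raises the price of the first $j$ terms by at most $O(h/a)=O(b^2/a)=O(ab)$. As $a\to0$, optimality forces $b=0$ eventually.

There are then exactly $j$ nonzero terms, and $\nu(G_j)\ge q-j$. By lower semicontinuity and the induction hypothesis, the other terms eventually contribute at least $\sum_{i<j}(q-i)$. As the sequence was arbitrary, the claim holds for all sufficiently small $d_j$.
\end{proof}

\begin{proof}[Proof of Item 3]
Take $T$ from Lemma \ref{L:scales} and let $P$ be its least price. The data are $x_i=(i,0)$ with targets $\epsilon\sum_{k=1}^iTe_k$ for $i=0,\ldots,q$, and $x_\pm=(0,\pm1)$ with targets $\pm\one$. These are $q+3=M$ points. We use the cost \eqref{E:eps} with $\Omega(W)=r\|W\|_F^2$ and write $w_n=(\alpha_n,\beta_n)$.

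\textbf{Upper Bound on the Cost.} Take a cheapest decomposition, with $T=\sum_nG_n+\gamma\one\one^T$. Set $w_0=(\epsilon\gamma,1)$, $v_0=\one$, and $\sigma_0=\psi_j=\mathrm{id}$. These choices cost $6r+O(\epsilon^2)$.

For each nonzero term $G_n=vp^T$, let $\chi$ be the linear spline with $\chi(0)=0$ and slope $p_i$ on $[i-1,i]$, with its outer pieces extended. Set $w_n=(\alpha,0)$, $\sigma_n=t\chi(\cdot/\alpha)$, and $v_n=\epsilon v/t$, where $t>0$. All unused neurons are set to zero. This network interpolates the data, and
\[
\|\sigma_n\|=\frac t{|\alpha|}\big(\sN_\pm(p)+O(|\alpha|)\big),
\]
where $\pm$ is the sign of $\alpha$. Choose this sign so that $\sN_\pm(p)=\sN(p)$. Then choose $|\alpha|$ and $t$ so that
\[
r\alpha^2=\frac{rt\,\sN(p)}{|\alpha|}=\frac{\epsilon^2\|v\|_2^2}{t^2}.
\]
The common value is $r^{3/4}\sqrt\epsilon\,\pi(G_n)$. The optimal cost is therefore at most
\begin{equation}\label{E:upper}
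6r+4r^{3/4}\sqrt\epsilon\,\big(P+o(1)\big).
\end{equation}

\textbf{The Dominant Neuron.} Now consider solutions. Their residuals are $O(\epsilon^{3/2})$, and we may assume that their weights and activation norms converge. Comparing the outputs at $x_+$ and $x_-$ gives
\begin{equation}\label{E:path}
\|\psi_j\|\sum_n|v_{jn}|\,\|\sigma_n\|\,|\beta_n|\ge1-O(\epsilon^{3/2}).
\end{equation}
The penalty in \eqref{E:eps} is the sum over $j$ of the left side of the AM--GM inequality
\begin{equation}\label{E:amgm}
\|W_1\|_F^2+2\|\boldsymbol\sigma_1\|+\|v_{j\cdot}\|_2^2+2\|\psi_j\|\ge6\big(\|W_1\|_F\,\|\boldsymbol\sigma_1\|\,\|v_{j\cdot}\|_2\,\|\psi_j\|\big)^{1/3},
\end{equation}
where $v_{j\cdot}$ is the $j$th row of $W_2$. By \eqref{E:upper} and \eqref{E:path}, both sides tend to $6$. Hence all four factors on the right tend to $1$.

In the limit, \eqref{E:path} then forces $|v_{jn}|=|\beta_n|=1$ whenever $\|\sigma_n\|\ne0$. There is exactly one such neuron, which we label $0$. It follows that $\alpha_0\to0$ and that
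\[
\Sigma:=\sum_{n\ge1}\big(r\|w_n\|_2^2+2r\|\sigma_n\|+\|v_n\|_2^2\big)\to0.
\]
The neurons $n\ge1$ contribute $O(\Sigma^2)$ to \eqref{E:path}. Applying \eqref{E:amgm} to neuron $0$ alone, we see that the cost is at least $6r+\Sigma-O(\Sigma^2+\epsilon^{3/2})$. Together with \eqref{E:upper}, this gives
\begin{equation}\label{E:Sigma}
\Sigma\le4r^{3/4}\sqrt\epsilon\,\big(P+o(1)\big).
\end{equation}

Proposition \ref{P:rigid} applies to $\psi_j$ with $s=s_j(x_0)$ and $s_\pm=s_j(x_\pm)$. It gives $\psi_j'=\eta_j+o(1)$ uniformly within distance $1/4$ of $s_j(x_0)$. Since $f_j(x_+)-f_j(x_-)\to2$, we also have
\[
\eta_jv_{j0}\big(\sigma_0(\beta_0)-\sigma_0(-\beta_0)\big)\to2.
\]
Thus $\eta_jv_{j0}$ has a limit $\pm1$ that does not depend on $j$. Moreover, Proposition \ref{P:rigid} applies to $\sigma_0$, so that $\sigma_0'$ tends uniformly to $1$ or to $-1$ on $[-\frac14,\frac14]$.

\textbf{The Limit Decomposition.} For $n=0,\ldots,N$, define
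\[
p^{(n)}_i=\sigma_n(i\alpha_n)-\sigma_n((i-1)\alpha_n),\qquad G_n=\epsilon^{-1}\diag(\eta_1,\ldots,\eta_r)\,v_n(p^{(n)})^T.
\]
We claim that
\begin{equation}\label{E:Nbound}
\sN(p^{(n)})\le(1+o(1))\,|\alpha_n|\,\|\sigma_n\|.
\end{equation}
This is trivial if $\alpha_n=0$. Otherwise, the numbers $p^{(n)}_i/\alpha_n$ are mean slopes of $\sigma_n$ on consecutive intervals. If $\alpha_n<0$, append the interval $[0,1]$, on which the mean slope is $\sigma_n(1)-\sigma_n(0)$. If $\alpha_n>0$, append $[q\alpha_n,1]$, on which it is $\sigma_n(1)-\sigma_n(0)+O(\alpha_n\|\sigma_n\|)$. Then \eqref{E:slopes} bounds $\sN_-$ or $\sN_+$, respectively, as claimed.

By AM--GM, the $n$th term of $\Sigma$ is at least $4r^{3/4}(|\alpha_n|\,\|\sigma_n\|\,\|v_n\|_2)^{1/2}$. Hence \eqref{E:Sigma} and \eqref{E:Nbound} give
\[
\sum_{n\ge1}\pi(G_n)\le P+o(1).
\]
In particular, $G_1,\ldots,G_N$ are bounded.

The $(j,i)$ entry of $\sum_{n\ge0}G_n$ is $\eta_j(s_j(x_i)-s_j(x_{i-1}))/\epsilon$. Since all $\alpha_n$ tend to $0$, the points $s_j(x_i)$ eventually lie where $\psi_j'=\eta_j+o(1)$. As the residuals are $o(\epsilon)$, we conclude that $\sum_{n\ge0}G_n\to T$. Thus $G_0$ is bounded too. All its entries have the form $\pm(\alpha_0/\epsilon)(1+o(1))$ with a common sign, so that its limit is a multiple of $\one\one^T$.

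The family $(G_1,\ldots,G_N)$ therefore converges, along a subsequence, to a cheapest decomposition of $T$. By Lemma \ref{L:scales}, at least $r$ neurons besides neuron $0$ are eventually active. By Proposition \ref{P:alt} and the lower semicontinuity of $\nu$, the number of hidden knots is eventually at least
\[
\sum_{n\ge1}\nu(G_n)\ge\sum_{j=1}^r(M-3-j).\qedhere
\]
\end{proof}

\end{document}
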